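# Conditional Forecasts Can Be Elicited under Unknown Performativity, at Tower-Type Stakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a performative forecast on the action it provokes ensures that a correct forecast exists, but not that the forecaster wants to report it. We determine what elicitation takes when the principal does not know how actions respond to forecasts, and the forecaster may be uncertain about the outcome distribution. With $k\ge2$ actions and a batch of $n$ observations, no score is strictly proper. Nevertheless, if all action probabilities are bounded away from zero, an explicit score elicits $\varepsilon$-correct forecasts for every action, even from one observation. For binary outcomes, we prove that the smallest ratio of payment range to incentive is a tower of $\lceil k/n\rceil$ exponentials. Its top entry is $\Theta(\varepsilon^{-1})$ if $n$ divides $k-1$, and $\Theta(\varepsilon^{-2})$ otherwise. The height is the same for arbitrarily weak performativity and arbitrarily small uncertainty. For a continuous action and one observation, the height is $\Theta(1/\varepsilon)$. The tower disappears if the principal may wait until every action has occurred.

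## 1 Introduction

A hospital asks an expert for the probability of recovery under each of several treatments. Doctors read the answer and choose treatments, and the expert is paid according to the outcomes. She therefore has a say in which of her predictions are tested. The hospital would like her to report her beliefs, although it cannot tell how the doctors will react.

Boeken, Zoeter and Mooij (2025) show that this problem is well-posed when the action separates the forecast from the outcome. They also show that classical proper scoring rules fail to elicit the correct forecast, even when every action has positive probability. They offer two remedies. The first assumes that the action maximises a known utility. The second scores a batch of observations with an unbiased estimate of a divergence, and its properness is established for a forecaster who knows the true model. Classical scoring rules need no such knowledge, and we will see that the second remedy fails without it.

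This leaves the basic question open: is conditioning enough for elicitation, and at what cost? We show that under positivity it is enough, to any accuracy. Write $\exp_j$ for the $j$-fold iterated exponential. With binary outcomes, $k$ actions and $n$ observations, the smallest range of payments that makes every error above $\varepsilon$ cost the forecaster one unit is

$$
\exp_{\lceil k/n\rceil}\big(\Theta(\varepsilon^{-p})\big)\quad\text{as }\varepsilon\to0,
\qquad
p=\begin{cases}1&\text{if } n \text{ divides } k-1,\\ 2&\text{otherwise.}\end{cases}
\tag{1}
$$

With one observation, two treatments require a doubly exponential range and three require a triply exponential one. Without performativity, a range of order $\varepsilon^{-2}$ suffices.

### 1.1 Related work and detailed contributions

Othman and Sandholm (2010) identified the incentive to misreport conditional forecasts in order to steer a decision. Known solutions use the action probabilities (Chen et al., 2011, 2014), the decision maker's utility (Oesterheld and Conitzer, 2020), or a second forecaster with the same beliefs (Hudson, 2025; Hudson et al., 2026). We assume none of these. Our forecaster cares only about her score, unlike those of Boutilier (2012) and Cowgill (2026). Ramdas (2026) studies elicitation with nuisance parameters that the report cannot affect, whereas here the report selects the nuisance parameter.

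In Section 2 we show that strict properness is impossible for arbitrary scores and every batch size (Proposition 1). The impossibility theorem of Boeken et al. concerns scores induced by classical rules.

The closest quantitative work is by Oesterheld et al. (2023), who study marginal forecasts under Lipschitz feedback. For two outcomes, they obtain arbitrary accuracy with an exponential scoring rule and show that proper rules need exponentially varying stakes to do so. For three outcomes, they show that proper rules cannot achieve arbitrary accuracy. Their exponential rule is the model for one layer of our construction in Section 3. By nesting such layers, we obtain arbitrary accuracy for conditional forecasts on every outcome space (Theorem 2).

Our main result is the matching lower bound in Section 4, which holds for every score (Theorem 4). We also prove tower bounds at a fixed accuracy (Theorem 5). We know of no earlier tower-type bound for this problem.

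Along the way we address three questions raised by Boeken et al.: point forecasts (Corollary 3), continuous actions (Theorem 6), and unbiased estimation of the inverse probability weighted score (Section 5).

## 2 Correct conditional forecasts from an uncertain forecaster

Let $\mathcal A=\{1,\dots,k\}$ with $k\ge2$, and let $\mathcal Y$ be a measurable space. A conditional forecast $F=(F_a)_{a\in\mathcal A}$ lists a distribution on $\mathcal Y$ for each action. After it is issued, the principal observes $(A_1,Y_1),\dots,(A_n,Y_n)$. For $\eta>0$, let $\Pi_\eta$ be the set of distributions on $\mathcal A$ that give every action probability at least $\eta$.

**Definition 1.** Let $\Pi\subseteq\Pi_\eta$. A *belief* $M\in\mathcal M(\Pi)$ consists of

- a prior $\mu$ over outcome kernels $P=(P_a)_{a\in\mathcal A}$;
- a *response*, which assigns to each forecast $F$ a mixture $Q_F$ of the laws $\pi^{\otimes n}$, $\pi\in\Pi$.

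Given $F$, the kernel $P\sim\mu$ and the actions $(A_1,\dots,A_n)\sim Q_F$ are drawn independently. The outcomes $Y_i\sim P_{A_i}$ are then drawn independently.

Under such a belief, the law of $Y_i$ given all the actions is $F^*_{A_i}$, where $F^*_a=\int P_a\,d\mu$. The target is thus forecast-invariant in the sense of Boeken et al., and $F^*$ is the unique *correct* forecast. If $\mu$ is a point mass, we call the forecaster *informed*. For $n=1$ only $F^*$ matters, so every forecaster may be taken to be informed.

For binary outcomes we identify forecasts and kernels with points of $[0,1]^k$. Our negative results hold for small subclasses of beliefs. For $L\in(0,\infty]$ and $u\in(0,1]$, let $\mathcal M(\Pi,L,u)$ consist of the beliefs for which the support of $\mu$ has $\ell_\infty$-diameter at most $u$, and

$$
d_{\rm TV}(Q_F,Q_G)\le L\|F-G\|_\infty .
$$

Here $u$ limits the forecaster's uncertainty, and $L$ limits performativity in the spirit of the sensitivity condition of Perdomo et al. (2020). The value $L=\infty$ imposes no restriction.

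### 2.1 Impossibility of eliciting exactly correct forecasts from a fixed batch

A *score* is a bounded function $S(F,a_1,y_1,\dots,a_n,y_n)$, measurable in the data. Its expectation when $F$ is issued under $M$ is $\bar S(F,M)$. It is *strictly proper* if $F^*$ is the unique maximiser of $\bar S(\cdot,M)$ for every belief under consideration.

Even exact access to the divergence does not give such a score.

**Example 1.** Let $k=2$. The forecaster knows that $P_1=0.4$, and believes that $P_2$ is $0.1$ or $0.9$ with equal probability. The action with the higher forecast is taken with probability $0.9$. She is charged the Brier divergence $\sum_a\pi_a(F_a-P_a)^2$, or an unbiased estimate of it.

The correct forecast $(0.4,0.5)$ has expected charge $0.9\cdot0.16=0.144$. The forecast $(0.4,0.3)$ has expected charge $0.1\cdot(0.04+0.16)=0.02$. She profits by steering away from the action she knows less about, although she considers it the better one.

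No other use of the batch repairs this. Proofs of all results are in Appendix A.

**Proposition 1.** *Let outcomes be binary and let $\Pi$ have non-empty interior in the simplex. For every $n\ge1$ and all $L,u>0$, no score is strictly proper relative to $\mathcal M(\Pi,L,u)$.*

### 2.2 Defining approximate properness and stakes

We therefore ask only that substantial errors be penalised. Let $d$ measure the error of one distribution relative to another. For binary outcomes, $d$ is the absolute difference unless stated otherwise.

**Definition 2.** A score $S$ is *$\varepsilon$-proper* relative to a class of beliefs if, for every $M$ in the class,

$$
\max_a d(F_a,F_a^*)>\varepsilon
\quad\Longrightarrow\quad
\bar S(F,M)\le\sup_G\bar S(G,M)-1 .
$$

Its *stakes* are $\sup S-\inf S$.

The unit penalty is a normalisation. Requiring stakes of at least $T$ is the same as saying that a score with values in $[0,1]$ cannot guarantee a penalty larger than $1/T$.

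The guarantee covers all actions, including rare ones. For binary outcomes, the Bayes act of a forecast with error at most $\varepsilon$ is therefore $2\varepsilon$-optimal for every utility with values in $[0,1]$.

## 3 Eliciting approximately correct forecasts with nested exponential scores

Let $s$ be a classical proper scoring rule with values in $[0,1]$. Write $\bar s$ for its expected score and $D(F,P)=\bar s(P,P)-\bar s(F,P)$ for its divergence (Gneiting and Raftery, 2007).

As in the representation of Savage (1971), we pay an amount determined by the report, plus a bet that is fair if the report is correct. The response multiplies the different parts of this bet by unknown weights. We place these parts on such different scales that the weights no longer matter.

Put $r=\lceil k/n\rceil$ and split $\mathcal A$ into non-empty blocks $B_1,\dots,B_r$ of size at most $n$. Let $I_j$ be the indicator that the first $|B_j|$ observed actions list $B_j$ in increasing order. Define

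$$
h_j(F)=\frac1n\sum_{a\in B_j}\bar s(F_a,F_a),
\qquad
\xi_j=I_j\Big(\frac1n\sum_{i\le|B_j|}s(F_{a_i},y_i)-h_j(F)\Big).
$$

Let $\omega=\eta^n$ and $\kappa=2/\omega$. Starting from $m_0=\Phi_0=Z_0=0$, set

$$
\begin{aligned}
c_j&=n\kappa(1+m_{j-1})/\varepsilon, &
m_j&=\kappa(c_j+m_{j-1})\,e^{c_j+m_{j-1}},\\
\Phi_j(F)&=\kappa\exp\big(c_jh_j(F)+\Phi_{j-1}(F)\big), &
Z_j&=\Phi_j(F)\,(c_j\xi_j+Z_{j-1}).
\end{aligned}
\tag{2}
$$

The *nested exponential score* is $S=\Phi_r(F)+Z_r$.

**Theorem 2.** *Let $\varepsilon\in(0,1]$.*

*(i) On any outcome space, the nested exponential score is $\varepsilon$-proper for the error $D$ relative to $\mathcal M(\Pi_\eta)$. Its stakes are at most $\exp_r(12n\eta^{-n}/\varepsilon)$.*

*(ii) For binary outcomes and absolute error, there is an $\varepsilon$-proper score with stakes at most $\exp_r(12n\eta^{-n}\varepsilon^{-p})$, with $p$ as in (1).*

No continuity of the response is needed. Under both scores, the expected payment for the correct forecast does not depend on the response.

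Boeken et al. conjecture that their theory extends to point forecasts through consistent scoring functions (Gneiting, 2011). Our construction gives an approximate version, at the price of one more reported number per action.

**Corollary 3.** *Let $s$, with values in $[0,1]$, be a consistent scoring function for a functional. For each action, ask for a point forecast and for its expected value of $s$. There is a score with the stakes of Theorem 2(i) such that, under every belief in $\mathcal M(\Pi_\eta)$, any report with $s$-regret above $\varepsilon$ for some action earns at least one unit less than the correct report in expectation.*

## 4 Impossibility of eliciting accurate forecasts with smaller stakes

The score (2) spends one exponential on each block. Our main result shows that none of them can be saved. Outcomes are binary throughout this section.

**Theorem 4.** *Fix $k\ge2$, $n\ge1$, $u\in(0,1]$, $L\in(0,\infty]$, and $\Pi\subseteq\Pi_\eta$ with non-empty interior in the simplex. Let $r=\lceil k/n\rceil$, and let $p$ be as in (1). Let $T(\varepsilon)$ be the infimum of the stakes of $\varepsilon$-proper scores relative to $\mathcal M(\Pi,L,u)$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

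$$
\begin{aligned}
\exp_r(c\,\varepsilon^{-p})&\le T(\varepsilon)\le\exp_r(C\varepsilon^{-p}) &&\text{if } L=\infty,\\
\exp_r(c\,\varepsilon^{-p/2})&\le T(\varepsilon)\le\exp_r(C\varepsilon^{-p}) &&\text{if } L<\infty .
\end{aligned}
$$

The lower bounds in this section also apply if the forecaster sends the principal an arbitrary additional message, which may be hidden from the decision makers. They apply to randomised scores as well, by averaging.

Each source of difficulty in the theorem is needed:

- If the response is constant, a multiple of the Brier score has stakes $1/(\eta\varepsilon^2)$.
- If the response is known, inverse probability weighting achieves the same bound.
- If the forecaster is informed and $n\ge2$, a multiple of $-\mathbf 1\{a_1=a_2\}(y_1-F_{a_1})(y_2-F_{a_1})$ has stakes at most $2/(\eta\varepsilon)^2$. This is a variant of the divergence score of Boeken et al., using the product device of multi-observation elicitation (Casalaina-Martin et al., 2017).

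The proof compares the sizes of the bets on different actions. Suppose that at some belief there is a substantial misreport whose cost is tiny compared with the bet on action $b$. Changing the response changes the weight of that bet relative to a larger bet, say on action $a$. At a suitably chosen belief, this produces a forbidden gain unless the bet on $a$ is exponentially larger. The misreport is then exponentially cheaper still compared with the bet on $a$, and the argument repeats. A batch can tie together the weights of at most $n$ actions, so there are $\lceil k/n\rceil$ steps. To find one belief at which all the steps apply, we maximise the expected score over a Minkowski sum of curves.

### 4.1 Many actions and continuous actions

The tower does not require the accuracy to tend to zero.

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that, for $n=1$ and every $k\ge4$, each $\varepsilon_0$-proper score relative to $\mathcal M(\Pi_{1/(4k)})$ has stakes at least $\exp_{\lfloor k/2\rfloor}(1)$.*

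Theorem 2 gives the upper bound $\exp_k(48k/\varepsilon_0)$, so the height is $\Theta(k)$.

Now let the action be a dose in $[0,1]$. Let the forecast and the true success probability be $1$-Lipschitz functions from $[0,1]$ to $[0,1]$, and measure error in the supremum norm. The response may assign to each forecast any density on $[0,1]$ with values in $[1/4,4]$.

**Theorem 6.** *In this model, $\varepsilon$-proper scores based on one observation exist for every $\varepsilon>0$. For small $\varepsilon$, the infimum of their stakes lies between $\exp_{\lfloor c/\varepsilon\rfloor}(1)$ and $\exp_{\lceil5/\varepsilon\rceil}(1)$, where $c>0$ is an absolute constant.*

## 5 Eliciting correct forecasts by waiting for every action

The inverse probability weighted score of Chen et al. (2011) has expectation $\sum_a\bar s(F_a,P_a)$. Boeken et al. ask whether this quantity has an unbiased estimator when the action probabilities are unknown.

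For a fixed batch and a bounded strictly proper $s$, there is no bounded unbiased estimator, since it would contradict Proposition 1. For binary outcomes there is none at all, as the proof of that proposition only uses that the score is finite. An elementary stopping rule does provide one. Here responses are mixtures of infinite i.i.d. sequences.

**Proposition 7.** *Let $s$ be strictly proper with values in $[0,1]$, and let $i(a)$ be the first time action $a$ occurs. The score $\sum_a s(F_a,Y_{i(a)})$ has expectation $\sum_a\bar s(F_a,F^*_a)$, so it is strictly proper relative to $\mathcal M(\Pi_\eta)$. It uses at most $(1+\log k)/\eta$ observations on average.*

*If it is truncated after $n\ge\eta^{-1}\log(2k/\varepsilon)$ observations and multiplied by $2/\varepsilon$, it is $\varepsilon$-proper for the error $D$, with stakes at most $2k/\varepsilon$.*

## 6 Discussion

Conditioning and positivity suffice to elicit performative forecasts to any accuracy, from one forecaster and one observation. With a fixed batch, however, every such method has tower-small incentives. A principal who wants useful incentives at high accuracy needs an additional resource, such as known action probabilities, a second forecaster, or a batch that grows logarithmically with $1/\varepsilon$.

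Some questions remain. For finite $L$, Theorem 4 determines the height of the tower but leaves a quadratic gap in its top entry. Our constant $\varepsilon_0$ is very small, and we have not optimised it. Finally, we have not located the transition from tower-type stakes at fixed $n$ to polynomial stakes at logarithmic $n$.

## References

Boeken, P., Zoeter, O., and Mooij, J. M. (2025). Conditional forecasts and proper scoring rules for reliable and accurate performative predictions. *NeurIPS*. arXiv:2510.21335.

Boutilier, C. (2012). Eliciting forecasts from self-interested experts: Scoring rules for decision makers. *AAMAS*.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

Chen, Y., Kash, I., Ruberry, M., and Shnayder, V. (2011). Decision markets with good incentives. *WINE*.

Chen, Y., Kash, I., Ruberry, M., and Shnayder, V. (2014). Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation*, 2(2).

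Cowgill, B. (2026). Contracting for decision-relevant beliefs. arXiv:2609.23285.

Gneiting, T. (2011). Making and evaluating point forecasts. *JASA*, 106(494):746–762.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA*, 102(477):359–378.

Hudson, R. (2025). Joint scoring rules: Competition between agents avoids performative prediction. *AAAI*.

Hudson, R., Sosis, B., and Petrov, A. (2026). Decision-relevant predictions: Attention management with joint scoring rules. arXiv:2611.41843.

Oesterheld, C. and Conitzer, V. (2020). Decision scoring rules. *WINE*.

Oesterheld, C., Treutlein, J., Cooper, E., and Hudson, R. (2023). Incentivizing honest performative predictions with proper scoring rules. *UAI*. arXiv:2305.17601.

Othman, A. and Sandholm, T. (2010). Decision rules and decision markets. *AAMAS*.

Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML*.

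Ramdas, A. (2026). Truthful and admissible principal–agent testing with nuisance parameters. arXiv:2610.41283.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *JASA*, 66(336):783–801.

## A Proofs

### A.1 Section 2

We first introduce coordinates that are also used in Appendix A.3.

A *type* $\tau$ is a multiset of $n$ actions. An exchangeable law on $\mathcal A^n$ is determined by its vector of type probabilities $Q(\tau)$. Let $\mathcal C$ be the convex hull of the vectors of the laws $\pi^{\otimes n}$, $\pi\in\Pi$. The set $\mathcal C$ has non-empty interior in the hyperplane $\sum_\tau Q(\tau)=1$. Otherwise a non-zero linear functional would vanish on it, and a non-zero homogeneous polynomial would vanish on the cone over $\Pi$, which has interior points.

Fix a scale $\varepsilon>0$ and put $X=u/(k\varepsilon)$. Let $\theta^0=\frac{1-u}2(1,\dots,1)$ and $\theta^a=\theta^0+ue_a$. For $x\in[0,X]^k$, let the prior $\mu_x$ give mass $\varepsilon x_a/u$ to $\theta^a$ and the remaining mass to $\theta^0$. Its support has diameter at most $u$, and its correct forecast is $f(x)=\theta^0+\varepsilon x$.

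The expected score of $F$ under prior $\mu_x$ and action law $Q$ is linear in $Q$, and has the form

$$
v_F(x,Q)=v_F(0,Q)+\sum_{a=1}^kx_a\,g_a(Q),
\qquad
g_a(Q)=\sum_\tau g_{a,\tau}Q(\tau),
$$

where $g_{a,\tau}=(\varepsilon/u)\big(\mathbb E[S\mid\tau,\theta^a]-\mathbb E[S\mid\tau,\theta^0]\big)$. We call the $g_a$ the *slopes* of $F$. Since $\theta^a$ and $\theta^0$ differ only at action $a$,

$$
g_{a,\tau}=0\quad\text{whenever } a\notin\tau. \tag{3}
$$

**Proof of Proposition 1.** Take $\varepsilon=1$. We may assume $L<\infty$. Suppose that $S$ is strictly proper. Constant responses show that

$$
W(x,Q):=v_{f(x)}(x,Q)=\max_Fv_F(x,Q).
$$

So $W$ is linear in $Q$ and convex in $x$. In particular, $W(\cdot,Q)$ is continuous and almost everywhere differentiable on the open cube.

Fix $Q,Q_1\in\mathcal C$ and an interior point $x$ where $W(\cdot,Q)$ is differentiable. For small $h>0$ and $y=x\pm he_1$, consider the prior $\mu_y$ and the admissible response

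$$
Q_F=Q+\min\{1,L\|F-f(y)\|_\infty\}(Q_1-Q).
$$

With $Q'=Q+Lh(Q_1-Q)$, properness gives $v_{f(x)}(y,Q')\le W(y,Q)$. Averaging over the two signs yields $W(x,Q')\le W(x,Q)+o(h)$, and hence $W(x,Q_1)\le W(x,Q)$. By continuity and symmetry, $W(x,Q)=W(x)$ does not depend on $Q$ on the open cube.

At a point $x$ where $W$ is differentiable, the slopes of $f(x)$ therefore satisfy $g_a(Q)=\partial_aW(x)$ for all $Q\in\mathcal C$. As $\mathcal C$ has interior points, $g_{a,\tau}=\partial_aW(x)$ for every $\tau$. Some type omits $a$, so (3) shows that all slopes vanish.

Every such $x$ thus minimises $W$. For two such points $x\ne y$ we get $v_{f(x)}(y,Q)=W(x)=W(y)$, contradicting strictness. ∎

### A.2 Section 3

**Proof of Theorem 2(i).** We have $h_j\in[0,1]$ and $|\xi_j|\le1$. By induction, $\kappa\le\Phi_j\le m_j$ and $|Z_j|\le m_j$ for $j\ge1$.

Fix a belief and a report $F$, and put

$$
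w_j=\mathbb E I_j\in[\omega,1],\qquad
\Delta_j=h_j(F^*)-h_j(F),\qquad
D_j=\frac1n\sum_{a\in B_j}D(F_a,F_a^*)\ge0 .
$$

Since $Y_i$ has law $F^*_{A_i}$ given the actions,

$$
\mathbb E\xi_j=w_j(\Delta_j-D_j). \tag{4}
$$

For the report $F^*$ these expectations vanish, so $\bar S(F^*,M)=\Phi_r(F^*)$.

Call a block *wrong* if $F$ has error above $\varepsilon$ for one of its actions. We claim that if one of $B_1,\dots,B_j$ is wrong, then

$$
\gamma\,\mathbb EZ_j\le\Phi_j(F^*)-\Phi_j(F)-\kappa
\qquad\text{for all }\gamma\in[1,1/\omega]. \tag{5}
$$

The case $j=r$, $\gamma=1$ gives $\bar S(F,M)\le\bar S(F^*,M)-\kappa$, which implies $\varepsilon$-properness.

We prove (5) by induction on $j$. Define

$$
t=c_j\Delta_j+\Phi_{j-1}(F^*)-\Phi_{j-1}(F),
\qquad
\rho=\frac{\mathbb EZ_{j-1}}{w_j}-\Phi_{j-1}(F^*)+\Phi_{j-1}(F).
$$

Then $\Phi_j(F^*)=e^t\Phi_j(F)$, and (4) gives

$$
\mathbb EZ_j=\Phi_j(F)\,w_j\,(t+\rho-c_jD_j).
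$$

If $B_j$ is wrong, then $c_jD_j\ge\kappa(1+m_{j-1})$, while $\rho\le m_{j-1}/\omega+m_{j-1}\le\kappa m_{j-1}$. Otherwise an earlier block is wrong, and the induction hypothesis with $\gamma=1/w_j$ gives $\rho\le-\kappa$. In both cases,

$$
\mathbb EZ_j\le\Phi_j(F)\,w_j\,(t-\kappa).
$$

For $b\in[\omega,1/\omega]$, the tangent inequality $e^t\ge b(t+1-\log b)$ gives

$$
e^t-b(t-\kappa)\ge b(\kappa+1-\log b)\ge2 .
$$

The last step uses $b\kappa\ge2$ if $b\le1$, and $\log b\le1/\omega-1$ if $b\ge1$. Taking $b=\gamma w_j$, we obtain

$$
\gamma\,\mathbb EZ_j\le\Phi_j(F)(e^t-2)=\Phi_j(F^*)-2\Phi_j(F).
$$

Since $\Phi_j(F)\ge\kappa$, this proves (5).

It remains to bound the stakes. As $2\le\kappa\le c_1$, we have $4c_1^2\le m_1\le e^{2c_1}$. For $j\ge2$ write $m=m_{j-1}\ge m_1$. From $m_1\ge3n\kappa/\varepsilon$ we get $c_j+m\le m^2$. Hence $m_j\le m^3e^{m^2}\le e^{2m^2}$, and $m_j^3\le\exp(m^3)$ because $m\ge6$. The stakes are therefore at most

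$$
3m_r\le m_r^3\le\exp_r(6c_1)=\exp_r(12n\eta^{-n}/\varepsilon). \qquad ∎
$$

**Proof of Theorem 2(ii).** Use $s(f,y)=1-(f-y)^2$, whose divergence is the squared error, and replace $\varepsilon$ by $\varepsilon^2$ in (2). This settles the case $p=2$.

If $n$ divides $k-1$, we can take $B_1=\{1\}$. We then change the first layer to

$$
h_1(F)=F_1,\qquad \xi_1=\mathbf 1\{a_1=1\}(y_1-F_1),\qquad c_1=n\kappa/\varepsilon .
$$

If $B_1$ is wrong, then $t=c_1\Delta_1$ satisfies $|t|\ge\kappa$, and $\mathbb EZ_1=\Phi_1(F)w_1t$. For $b\in[\omega,1/\omega]$ we have $bt\le e^t-2$. Indeed, $bt\le-2$ when $t\le-\kappa$, and $bt\le t^2/2\le e^t-2$ when $t\ge\kappa$.

So (5) holds for $j=1$, and the induction continues as before. The bound on the stakes also goes through, because $m_1\ge4c_1^2\ge3n\kappa/\varepsilon^2$. ∎

**Proof of Corollary 3.** In the definition of $h_j$, replace $\bar s(F_a,F_a)$ by the reported expected value, which is required to lie in $[0,1]$. In $\xi_j$, apply $s$ to the point forecasts. Then (4) holds with $D$ replaced by the regret, which is non-negative by consistency. For the correct report, $\Delta_j=D_j=0$. The proof of Theorem 2(i) uses nothing else. ∎

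### A.3 Section 4

Let $S$ be $\varepsilon$-proper with stakes $T$. Below, $F$ may stand for a forecast together with an additional message. Distances and responses always refer to the forecast alone.

We add a coordinate $0$ with slope $g_0(Q)=T\sum_\tau Q(\tau)$, and write $g=(g_0,\dots,g_k)$. For $x\in\mathbb R^{k+1}$ put $|x|=\max_{a\ge1}|x_a|$. Given a vector $\gamma$, call a compact set $\Gamma\subset\mathbb R^{k+1}$ *$\delta$-flat for $\gamma$* if it has points $z,z'$ with $|z-z'|\ge6$, both within $\delta$ of maximising $y\mapsto\gamma\cdot y$ on $\Gamma$.

**Lemma 8.** *Let $\mathcal C$ be any convex set of admissible action laws, and let $\mathcal B\subseteq\mathcal C$ be non-empty. Let $0<\lambda\le\min\{1,L\varepsilon\}$ satisfy $Q^*+\lambda(Q^*-Q)\in\mathcal C$ for all $Q,Q^*\in\mathcal B$. Let $\Gamma_1,\dots,\Gamma_\nu$ be non-empty compact sets, a translate of whose Minkowski sum lies in $\mathbb R\times[0,X]^k$.*

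*Then there are a report with slopes $g$, points $z^i\in\Gamma_i$ and a number $\ell\in[1/2,\infty]$ such that:*

*(a) $g(Q)\cdot(z-z^i)\le\ell/\lambda$ for all $i$, all $z\in\Gamma_i$ and all $Q\in\mathcal B$;*

*(b) if for every $Q\in\mathcal C$ some $\Gamma_i$ is $\delta$-flat for $g(Q)$, then $\ell\le\delta$.*

*Proof.* Let $R$ be the translate. Put $V(F,x,Q)=Tx_0+v_F(x,Q)$, where $v_F$, $f$ and $\mu_x$ ignore coordinate $0$. Let $V^*$ be the supremum of $V$ over all reports, $x\in R$ and $Q\in\mathcal B$. Choose $(F,x,Q^*)$ with value at least $V^*-1/2$. Applying $\varepsilon$-properness to the constant response $Q^*$ gives $\|F-f(x)\|_\infty\le\varepsilon$.

Let $g$ be the slopes of $F$, and define

$$
\ell=\sup_{Q\in\mathcal C}\ \inf\{g(Q)\cdot(x-y): y\in R,\ |y-x|\ge3\}.
$$

Fix $Q\in\mathcal B$ and put $Q'=Q^*+\lambda(Q^*-Q)$. For $y\in R$ with $|y-x|\ge3$, consider the prior $\mu_y$ and the response

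$$
Q_G=Q^*+\chi(G)(Q'-Q^*),
\qquad
\chi(G)=\min\big\{1,\ (\|G-f(y)\|_\infty/\varepsilon-1)_+\big\}.
$$

Its Lipschitz constant is at most $\lambda/\varepsilon\le L$. Reports with error at most $\varepsilon$ induce $Q^*$, and the supremum of the expected score is approached by such reports. The report $F$ has error at least $2\varepsilon$ and induces $Q'$. Therefore

$$
V(F,y,Q')\le\sup_GV(G,y,Q^*)-1\le V^*-1 .
$$

Since $V(F,x,Q')=V(F,y,Q')+g(Q')\cdot(x-y)$, taking the infimum over $y$ gives

$$
V(F,x,Q')\le V^*-1+\ell .
$$

The case $Q=Q^*$ shows that $\ell\ge1/2$. For general $Q$, we use that $V$ is affine in its last argument:

$$
\lambda V(F,x,Q)=(1+\lambda)V(F,x,Q^*)-V(F,x,Q')\ge\lambda V^*+\tfrac{1-\lambda}2-\ell .
$$

Thus $V(F,x,Q)\ge V^*-\ell/\lambda$, and so $g(Q)\cdot(y-x)\le\ell/\lambda$ for every $y\in R$.

Write $x$ as the translation vector plus $\sum_iz^i$, with $z^i\in\Gamma_i$. Replacing one summand gives (a). For (b), one of the two points witnessing flatness is at distance at least $3$ from $z^i$. Replacing $z^i$ by it lowers $g(Q)\cdot x$ by at most $\delta$. ∎

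We next describe the summands. Fix $\zeta\in(0,1]$, and put $K=2/\zeta$ and $C=108/\zeta^3$. For indices $a\ne b$ with $b\ge1$, signs $\iota_a,\iota_b$, a length $H>0$ and a number $E\ge K$, let $\sigma=H/E$ and define the curve

$$
\Gamma(a,b,H,E)=\big\{-\iota_aK\sigma e^{-z/\sigma}e_a-\iota_b\,z\,e_b:\ 0\le z\le H\big\}.
$$

It lies in $[-H,H]^{k+1}$ and has width at most $H$ in each of its two coordinates. We always include all four sign choices as separate summands, and use the one that matches the slope at hand.

A vector $\gamma$ with $\iota_a\gamma_a=\alpha\ge0$ and $\iota_b\gamma_b=\beta\ge0$ takes the value $\varphi(z)=-\alpha K\sigma e^{-z/\sigma}-\beta z$ on this curve. For $\alpha,\beta>0$, the concave function $\varphi$ is maximised over $\mathbb R$ at $z_*=\sigma\log(K\alpha/\beta)$, and

$$
\varphi(z_*)-\varphi(z)=\beta\sigma\,\psi\Big(\frac{z-z_*}\sigma\Big),
\qquad \psi(w)=e^{-w}+w-1. \tag{6}
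$$

The function $\psi$ increases with $|w|$ on each side of $0$. It satisfies $\psi(w)\ge w^2/3$ for $|w|\le1$, and $\psi(w)\le w^2/2$ for $w\ge0$.

**Lemma 9.** *Let $t_a\ge t_b>0$, and suppose that*

$$
\zeta t_b\le\beta\le t_b,\qquad \zeta t_a/2\le\alpha,\qquad(1+\zeta/2)\alpha\le\alpha'\le t_a. \tag{7}
$$

*Suppose that one point of $\Gamma(a,b,H,E)$ is within $\ell/\lambda$ of maximal for both $(\alpha,\beta)$ and $(\alpha',\beta)$. If $\lambda Ht_b/(C\ell)>E$, then $t_a\ge t_be^E/C$.*

*Proof.* Suppose that $t_a<t_be^E/C$. Then

$$
1\le K\alpha/\beta\le K\alpha'/\beta\le2\zeta^{-2}t_a/t_b<e^E,
$$

so both maximisers lie in $[0,H]$. They are at least $\sigma\log(1+\zeta/2)\ge\sigma\zeta/3$ apart. The parameter of the given point is thus at least $\sigma\zeta/6$ from one of them. By (6),

$$
\ell/\lambda\ge\beta\sigma\zeta^2/108\ge Ht_b/(CE),
$$

contrary to the hypothesis. ∎

**Proof of Theorem 4.** The upper bounds follow from Theorem 2(ii). For the lower bounds we take $\varepsilon\le u$, so that $|g_{a,\tau}|\le T$ for every report.

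*Step 1: the summands.* Let $\mathcal C$ be as in Appendix A.1. Choose a ball $\mathcal B$ in its affine hull such that the concentric ball of three times the radius lies in $\mathcal C$. Put $\lambda=\min\{1,L\varepsilon\}$. The set

$$
\widehat{\mathcal B}=\{cQ:0<c\le1,\ Q\in\mathcal B\}
$$

has interior points, so it contains a coordinate cube with some centre $Q_0$ and half-width $\zeta\in(0,1]$. This fixes $K$ and $C$ independently of $\varepsilon$.

For a length $H$, let

$$
N=\sqrt\lambda\,H,\qquad E_1=\frac{N^p}{100C},\qquad E_{i+1}=e^{E_i}.
$$

We use the following summands:

- the cube $\{0\}\times[0,6]^k$;
- the circle of radius $H$ about the origin in the coordinate plane of each pair of actions;
- all curves $\Gamma(a,b,H,E)$ with $E\in\{N,E_1,\dots,E_r\}$.

Their number $\nu$ depends only on $k$ and $n$. Take $H=X/(2\nu)$, which is of order $1/\varepsilon$. Then $N$ is of order $\varepsilon^{-1}$ if $L=\infty$, and of order $\varepsilon^{-1/2}$ otherwise. In both cases $\lambda H$ is bounded away from zero.

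For small $\varepsilon$ we have $N,E_1\ge C$, and every summand lies in $[-H,H]^{k+1}$. So Lemma 8 applies. By linearity, its conclusion (a) extends to all $Q\in\widehat{\mathcal B}$.

*Step 2: a chain of actions.* Put $t_a=\max_\tau|g_{a,\tau}|$ for $a\ge1$, and $t_0=T$. The cube is $6t_a$-flat for every $g(Q)$ and every action $a$. Hence $\ell$ is finite and all $t_a$ are positive.

Set $a_0=0$. For $j=1,\dots,r$, let $a_j$ maximise $t_a$ among the actions not yet deleted. Choose a type $\tau_j$ with $|g_{a_j,\tau_j}|=t_{a_j}$, and delete the actions in $\tau_j$. There are at most $n$ of them, and they include $a_j$ by (3).

When $a_r$ is chosen, at least $k-(r-1)n$ actions remain. This number is at least one, and at least two if $p=2$. Finally, let $\tau_0$ be a type that omits $a_1$. For $1\le j\le r$, the indices $a=a_{j-1}$ and $b=a_j$ satisfy

$$
t_a\ge t_b,\qquad|g_{a,\tau_{j-1}}|=t_a,\qquad g_{b,\tau_{j-1}}=0,\qquad|g_{b,\tau_j}|=t_b .
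$$

*Step 3: each link gives an exponential.* Fix such a pair, and note that $\tau_{j-1}\ne\tau_j$. Starting from $Q_0$, change coordinate $\tau_j$ by $\zeta$ or $-\zeta$ so that $\beta=|g_b(Q)|\ge\zeta t_b$.

Now vary coordinate $\tau_{j-1}$ by at most $\zeta$. This leaves $g_b$ unchanged, while $g_a$ ranges over an interval of length $2\zeta t_a$. That interval has an endpoint of absolute value $\alpha'\ge\zeta t_a$, and a point of the same sign with absolute value $\alpha=\alpha'-\zeta t_a/2$.

All these vectors $Q$ lie in $\widehat{\mathcal B}$. They are non-negative with total mass at most one, so $\alpha'\le t_a$ and $\beta\le t_b$. Thus (7) holds.

Put $U_j=\lambda Ht_{a_j}/(C\ell)$. Since $E_i\ge C$, Lemmas 8(a) and 9 give

$$
U_j>E_i\quad\Longrightarrow\quad U_{j-1}\ge U_je^{E_i}/C>E_{i+1}
\qquad(1\le i,j\le r). \tag{8}
$$

*Step 4: starting the chain.* We show that $U_{r-1}>E_2$.

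Suppose first that $p=2$. There is an action $b\ne a_r$ with $t_b\le t_{a_r}$. For $Q\in\mathcal C$, the projection of $g(Q)$ onto these two coordinates has Euclidean norm at most $\sqrt2\,t_{a_r}$. On the corresponding circle, take a maximiser and a point at Euclidean distance $9$ from it. These points differ by more than $6$ in some coordinate, and their values differ by at most

$$
\sqrt2\,t_{a_r}\cdot\frac{81}{2H}\le\frac{60\,t_{a_r}}H .
$$

Lemma 8(b) gives $U_r\ge N^2/(60C)>E_1$, and (8) applies.

Suppose now that $p=1$, so that $r\ge2$. Given $Q\in\mathcal C$, name the actions $a_{r-1},a_r$ as $a,b$ in such an order that $\alpha=|g_a(Q)|\ge\beta=|g_b(Q)|$. Then $\alpha\le t_{a_{r-1}}$ and $\beta\le t_{a_r}$. On the curve $\Gamma(a,b,H,N)$ we have $\sigma=\lambda^{-1/2}\ge1$ and $z_*\ge0$, where we set $z_*=\infty$ if $\beta=0$.

- If $z_*\le H-6$, then by (6) the parameters $z_*$ and $z_*+6$ show that the curve is $(18\beta/\sigma)$-flat.
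- Otherwise $\varphi$ attains its maximum over $[0,H]$ in $[H-6,H]$. On this interval $|\varphi'|\le K\alpha e^{-(H-6)/\sigma}\le K\alpha e^{6-N}$, so the curve is $6K\alpha e^{6-N}$-flat.

Lemma 8(b) therefore gives

$$
\ell\le\max\big\{18\sqrt\lambda\,t_{a_r},\ 6Ke^{6-N}t_{a_{r-1}}\big\}.
$$

If the first term is the larger, then $U_r\ge N/(18C)>E_1$ and (8) applies. Otherwise $U_{r-1}\ge\lambda He^{N-6}/(6KC)$. This exceeds $E_2=e^{N/(100C)}$ for small $\varepsilon$, because $\lambda H$ is bounded away from zero.

*Step 5: conclusion.* Applying (8) another $r-1$ times gives $U_0>E_{r+1}=\exp_r(E_1)$. As $\ell\ge1/2$, we have $U_0\le HT$. For small $\varepsilon$ we also have $H\le e^{E_1/2}$. Hence

$$
T\ge\exp_r(E_1)/H\ge\exp_r(E_1/2).
$$

The orders of $N$ from Step 1 give both lower bounds. ∎

**Proof of Theorem 5.** We use Lemma 8 with $\lambda=1/6$ and

$$
\mathcal C=\Big\{Q:\tfrac1{4k}\le Q(a)\le\tfrac3k\ \text{ for all }a\Big\},
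\qquad
\mathcal B=\Big\{Q:\tfrac1{2k}\le Q(a)\le\tfrac2k\ \text{ for all }a\Big\}.
$$

Since $n=1$, the expected score is affine in the outcome kernel. We may therefore let $\mu_x$ be the point mass at $f(x)=\varepsilon x$, with $X=1/\varepsilon$. The proof of Lemma 8 is unchanged. The slopes are $g_a(Q)=\gamma_aQ(a)$ with $|\gamma_a|\le\varepsilon T$. In this proof we put $t_a=2|\gamma_a|/k$.

For two actions $a,b$, compare the uniform law with the law obtained from it by moving mass $1/(2k)$ from a third action to $a$. Both lie in $\mathcal B$. They give $\beta=t_b/2$, $\alpha=t_a/2$ and $\alpha'=3t_a/4$. So (7) holds with $\zeta=1/2$, and $K,C$ are absolute constants.

Using curves for all pairs of actions would make the Minkowski sum too wide, so we use sparse graphs from a standard random construction. For $j\ge1$, let $\delta_j=2^{-j-3}$. There is a graph $G_j$ on $\mathcal A$ with maximum degree at most $4^{j+4}$ and an edge between any two disjoint sets of size at least $\delta_jk$. To see this, join each vertex to its images under $2/\delta_j^2$ independent uniform permutations, discarding loops. One permutation maps a given such set entirely outside another with probability at most $e^{-\delta_j^2k}$. All of them do so with probability at most $e^{-2k}$, and there are at most $3^k$ pairs of disjoint sets.

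Let $q=\lfloor k/2\rfloor-1$, and put

$$
H=4000C^2,\qquad H_j=8^{-j}H,\qquad E_j=\exp_{j-1}(8C).
$$

As summands, take the cube $\{0\}\times[0,6]^k$ and the curves $\Gamma(a,b,H_j,E_j)$ for $1\le j\le q$ and both orientations of each edge of $G_j$. Each edge contributes eight curves, so the sum has width at most

$$
6+\sum_{j\ge1}8\cdot4^{j+4}H_j=6+2048H
$$

in every coordinate. Lemma 8 thus applies with $\varepsilon=\varepsilon_0:=1/(6+2048H)$. The cube gives $\ell\le9t_a$ for every action $a$.

List the actions by increasing $t_a$, and take consecutive groups $J_0,\dots,J_q$ with $|J_j|=\lceil k2^{-j-2}\rceil$. They fit, since their total size is at most $k/2+q+1\le k$.

Call every vertex of $J_0$ *reached*. Call a vertex of $J_j$ reached if it has a $G_j$-neighbour that is a reached vertex of $J_{j-1}$. If at least half of $J_{j-1}$ is reached, then this reached set has size at least $\delta_jk$. So fewer than $\delta_jk\le|J_j|/2$ vertices of $J_j$ are unreached. By induction there are $b_j\in J_j$ such that $b_{j-1}b_j$ is an edge of $G_j$ for $1\le j\le q$.

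Put $U_j=\lambda H_{j+1}t_{b_j}/(C\ell)$. Then $U_0\ge H/(432C)>E_1$. By Lemma 9, $U_{j-1}>E_j$ implies

$$
U_j\ge U_{j-1}e^{E_j}/(8C)>E_{j+1}.
$$

Hence $U_q>\exp_q(8C)\ge\exp_{q+1}(1)$. Finally, $U_q\le Ht_{b_q}\le H\varepsilon_0T\le T$. ∎

**Proof of Theorem 6.** *Upper bound.* We may assume $\varepsilon\le1$. Let $k=\lceil2/\varepsilon\rceil$ and $z_j=(j-\frac12)/k$. If $\|F-F^*\|_\infty>\varepsilon$, then $|F(z_j)-F^*(z_j)|>\varepsilon/2$ for some $j$.

Use (2) with $n=1$, $r=k$, $\omega=1/16$, the score $s(f,y)=1-(f-y)^2$, and $\varepsilon^2/4$ in place of $\varepsilon$. With $\delta=1/m_k\le1/(2k)$, set

$$
h_j(F)=\bar s(F(z_j),F(z_j)),
\qquad
\xi_j=\frac{\mathbf 1\{|a-z_j|\le\delta\}}{8\delta}\big(s(F(z_j),y)-h_j(F)\big).
$$

The weights $w_j=\Pr(|A-z_j|\le\delta)/(8\delta)$ lie in $[\omega,1]$. Since $F^*$ is $1$-Lipschitz, (4) holds up to an error of at most $\delta$.

The variable $Z_k$ is a linear combination of the $\xi_j$. Its coefficients depend only on $F$, are non-negative, and sum to at most $m_k$. Replacing each $\mathbb E\xi_j$ by the right side of (4), which lies in $[-1,1]$, therefore changes any expected score by at most $1$. The proof of (5) applies to the replaced values. So a forecast with error above $\varepsilon$ loses at least $\kappa-2\ge1$ against $F^*$.

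The stakes are at most $m_k+m_k^2/4\le m_k^3\le\exp_k(768/\varepsilon^2)$. For small $\varepsilon$, this is at most $\exp_{2k}(1)\le\exp_{\lceil5/\varepsilon\rceil}(1)$.

*Lower bound.* Let $k=\lfloor\varepsilon_0/(2\varepsilon)\rfloor$, and split $[0,1]$ into $k$ equal intervals with midpoints $z_a$. Let $\Lambda_a(z)=(\frac1{2k}-|z-z_a|)_+$. For $\theta\in[0,1]^k$, the function $F^*_\theta=\sum_a\theta_a\Lambda_a$ is an admissible success probability.

Given an observation $(a,y)$ from the $k$-action model with kernel $\theta$, draw $z$ uniformly from interval $a$. Then draw a Bernoulli variable $B$ with mean $\Lambda_a(z)$. The pair $(z,yB)$ is an observation from the continuous model with success probability $F^*_\theta$. Action laws in the set $\mathcal C$ from the proof of Theorem 5 become densities with values in $[1/4,3]$.

Regard a continuous forecast $F$ as a message carrying the finite forecast $f_a=\min\{1,2kF(z_a)\}$. If $\|f-\theta\|_\infty>\varepsilon_0$, then $\|F-F^*_\theta\|_\infty>\varepsilon_0/(2k)\ge\varepsilon$.

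Averaging an $\varepsilon$-proper score over $(z,B)$ thus gives an $\varepsilon_0$-proper score for responses with values in $\mathcal C$, without increasing the stakes. The proof of Theorem 5 uses only these responses, so the stakes are at least $\exp_{\lfloor k/2\rfloor}(1)$. ∎

### A.4 Section 5

**Proof of Proposition 7.** The times $i(a)$ are almost surely finite and depend only on the actions. So $Y_{i(a)}$ has law $F^*_a$, which gives the stated expectation and strict properness.

While $j$ actions are unseen, the next action is new with conditional probability at least $j\eta$. The expected waiting time is therefore at most $\sum_{j\le k}1/(j\eta)\le(1+\log k)/\eta$.

Truncation omits the terms with $i(a)>n$. This lowers any expected score by an amount between $0$ and $ke^{-\eta n}\le\varepsilon/2$. A forecast with $D(F_a,F_a^*)>\varepsilon$ for some $a$ thus still loses at least $\varepsilon/2$ against $F^*$. The truncated score lies in $[0,k]$, so multiplying it by $2/\varepsilon$ completes the proof. ∎
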